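# On the Number of Weights a Pruned Network Needs to Keep Its Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Wang (2023) proved that a wide ReLU network keeps its neural tangent kernel (NTK) when it is pruned at random. We determine how far this can be improved by any mask and any rescaling chosen independently of the weights. Our main result gives, for every mask, the distance from the pruned NTK to the dense infinite-width NTK, up to factors depending only on the depth. The distance is the sum of a bias term and a fluctuation term, both read off from a random path through the mask. It follows that error $\epsilon$ requires $\Omega(\epsilon^{-3})$ weights in every hidden-to-hidden layer, and that this many suffice. In particular, a network of width $d$ can be pruned to density $d^{-1/2}$, and no further, before its kernel error increases in order. The key step shows that every mask flattens the cusp of the NTK at the diagonal, so that biases from different parts of a network cannot cancel.

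## 1 INTRODUCTION

How many weights can a network lose at initialization before it stops resembling the dense one? Experiments suggest that it can lose most of them (Frankle and Carbin, 2019), even when the survivors are picked at random (Liu et al., 2022). The neural tangent kernel (Jacot et al., 2018) makes the question precise, because it governs the training of wide networks.

Yang and Wang (2023) studied this kernel for ReLU networks in which each weight beyond the input layer survives with probability $\alpha$. They showed that it converges to a multiple of the dense limit $\Theta_\infty$. At fixed depth, they also showed that the rescaled kernel is within $\epsilon$ of $\Theta_\infty$ once the width satisfies
$$d\ge\tilde\Omega\big(\max(\alpha^{-1}\epsilon^{-4},\ \alpha^{-2}\epsilon^{-2})\big).$$
Such a network retains at least of order $\epsilon^{-8}/\alpha$ weights per layer, so this guarantee gives no saving over $\alpha=1$. A better analysis could help, and so could a better mask. We therefore ask:

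> *Among all masks, what is the smallest number of weights that reproduces the dense NTK to accuracy $\epsilon$?*

The obstacle to a lower bound is cancellation. On the diagonal, the normalized NTK of every mask is unbiased. Off the diagonal, placing networks side by side averages their biases. A small group of unusually wired neurons might therefore correct the bias of all the others. An unbiased finite network would even give error $\epsilon$ with $O(\epsilon^{-2})$ weights, by replication. We prove that no such cancellation occurs. Our contributions are as follows.

- **The error of every mask.** Theorem 3.1 shows that the error is of order $\beta+\sqrt\nu$. Here $\beta$ is the expected sum of the inverse effective fan-ins along a random surviving path, and $\nu$ is the expected number of hidden neurons shared by two such paths. No regularity, randomness or minimum degree is assumed.
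- **The optimal number of weights.** Corollary 3.3 shows that the answer to our question is $\Theta(\epsilon^{-3})$ per layer. At density $\alpha$, the best possible width requirement is $d=\Theta(\max(\epsilon^{-2},\alpha^{-1/2}\epsilon^{-3/2}))$.

Both lower bounds rest on Theorem 3.2, which gives a single linear functional that separates $\Theta_\infty$ from the mean kernel of every mask, by a margin proportional to $\beta$.

### 1.1 Related Work

**Kernels of Sparse Networks.** The bound of Yang and Wang (2023) extends that of Arora et al. (2019) for dense networks. Pham et al. (2025, 2026) describe infinite-width kernels for masks that converge to a graphon. Dao et al. (2022) search numerically for a mask whose NTK is close to the dense one under a budget. We know of no earlier lower bound for the error of arbitrary masks.

**Finite-Width Corrections.** For dense networks, Hanin and Nica (2020b) estimate the variance of the diagonal NTK. Roberts et al. (2022), Hanin (2022) and Guillen et al. (2026) expand kernel statistics in the inverse width. Section 5 follows their idea of expanding around the limiting conditional covariance. Such expansions do not control neurons of small fan-in, which need a separate argument. Section 4 uses the random-gate representation of Hanin and Nica (2020a).

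The closest work on the budget question is by Golubeva et al. (2021) and Littwin et al. (2020). The former find a trade-off between width and sparsity for the Gaussian process kernel of a randomly masked network with one hidden layer. The latter optimize block-diagonal networks for NTK variance at a fixed parameter count. Our matching construction is an ensemble of their kind. What is new is that no mask, at any depth, beats it in order.

## 2 PRELIMINARIES

**Notations.** The positive constants $c,C$ depend only on the depth $L$, and $C_r$ may also depend on $r$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$ with $r\ge2$. The symbol $\nabla$ is the gradient in the weights. We set $\phi(z)=\sqrt2\max(z,0)$ and $\dot\phi(z)=\sqrt2\,\mathbb I(z>0)$.

### 2.1 Problem Formulation

We use the network of Yang and Wang (2023), with $L\ge2$ hidden layers of widths $d_1,\dots,d_L$, input dimension at least 2, and scalar output:
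$$f^{(1)}=W^{(1)}x,\qquad f^{(h)}=\frac1{\sqrt{d_{h-1}}}\,(W^{(h)}\odot m^{(h)})\,\phi(f^{(h-1)}),\quad 2\le h\le L+1 .$$
The weights are i.i.d. standard Gaussian. As in their theorems, the input layer is not pruned. A *mask* $m$ has arbitrary nonnegative entries. A zero prunes a weight and a positive entry rescales it. Masks are deterministic unless stated otherwise. The NTK is $\tilde\Theta(x,x')=\langle\nabla f^{(L+1)}(x),\nabla f^{(L+1)}(x')\rangle$.

For the dense limit, let $\Sigma^{(0)}(x,x')=x^\top x'$. If $(u,u')$ is centered Gaussian with covariance given by the kernel $\Sigma^{(h-1)}$ on $x,x'$, put $\Sigma^{(h)}=\mathbb E\phi(u)\phi(u')$ and $\dot\Sigma^{(h)}=\mathbb E\dot\phi(u)\dot\phi(u')$. Then $\Theta_\infty=K_{L+1}$, where
$$K_1=\Sigma^{(0)},\qquad K_{h+1}=\Sigma^{(h)}+\dot\Sigma^{(h)}K_h .$$

**Normal form.** Let $\mathcal N_h$ be the set of neurons in layer $h$, and let $o$ be the output neuron. Put $s_i=1$ on $\mathcal N_1$, and $s_i=d_{h-1}^{-1}\sum_jm_{ij}^2s_j$ on $\mathcal N_h$ for $h\ge2$. Neurons with $s_i=0$ vanish identically, and we delete them. Call the mask *connected* if $s_o>0$. Otherwise $\tilde\Theta=0$.

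With $z_i=f_i/\sqrt{s_i}$ and $p_{ij}=m_{ij}^2s_j/(d_{h-1}s_i)$, homogeneity of $\phi$ gives
$$z_i=\sum_j\sqrt{p_{ij}}\,W_{ij}\,\phi(z_j),\qquad \sum_jp_{ij}=1 .$$
The NTK of $z_o$ is $\Theta:=\tilde\Theta/s_o$.

Run the Markov chain with transitions $p_{ij}$ from $o$ down to $\mathcal N_1$, and let $\omega_i$ be the probability that it visits $i$. For a 0/1 mask, the chain is a uniformly random surviving path, and $s_o$ is the fraction of paths that survive. Define
$$q_i=\sum_jp_{ij}^2,\qquad \beta=\sum_{h=2}^L\sum_{i\in\mathcal N_h}\omega_iq_i,\qquad \nu=\sum_{h=1}^L\sum_{i\in\mathcal N_h}\omega_i^2,\qquad \mathcal E=\beta+\sqrt\nu .$$
A neuron with $k$ inputs has $q_i\ge1/k$.

**Inputs on a circle.** By homogeneity and rotation invariance, it suffices to consider the pairs $(x_0,x_\theta)$ with $\theta\in[0,\pi]$, where $x_t=e_1\cos t+e_2\sin t$. The function $z_i(t)=z_i(x_t)$ is continuous and has finitely many pieces of the form $a\cos t+a'\sin t$ per period. Its law is invariant under shifts and reflections of $t$. We write $\dot z_i(t)$ for its right derivative.

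At a fixed nonzero input, almost surely $z_i=0$ only if $\phi(z_j)=0$ for every parent $j$. By induction on the layer, $z_i$ then vanishes in a neighborhood of that input and of the weights. Hence, almost surely, the chain rule applies and
$$z_i=0\ \Longrightarrow\ \dot z_i=0\ \text{ and }\ \nabla z_i=0. \tag{1}$$

## 3 MAIN RESULTS

**The Error of an Arbitrary Mask.**

**Theorem 3.1.** *The following hold for all widths and all connected masks.*

*(a) If $|x|,|x'|\le1$, then*
$$|\mathbb E\Theta(x,x')-\Theta_\infty(x,x')|\le C\beta,\qquad \|\Theta(x,x')-\Theta_\infty(x,x')\|_r\le C_r\,\mathcal E .$$

*(b) There is a probability measure $\bar\mu$ on $[0,\pi]$, depending only on $L$, such that for every $\lambda\in\mathbb R$,*
$$\mathbb P_{\theta\sim\bar\mu,\,W}\big(|\lambda\Theta(x_0,x_\theta)-\Theta_\infty(x_0,x_\theta)|\ge c\,\mathcal E\big)\ge c .$$

Thus a sequence of masks recovers $\Theta_\infty$ exactly when $\beta+\nu\to0$. The factor $s_o$ takes the place of the factor $\alpha^L$ in Yang and Wang's limit theorem.

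**The Bias Cannot Cancel.** The main ingredient of part (b) is the following.

**Theorem 3.2.** *There are $0<\theta_1<\theta_0\le1$, depending only on $L$, with the following property. If $\mu$ is the probability measure on $[\theta_1,\theta_0]$ proportional to $d\theta/\theta$, then every connected mask satisfies*
$$\int\frac{\mathbb E\Theta(x_0,x_\theta)-\Theta_\infty(x_0,x_\theta)}{\theta}\,d\mu(\theta)\ \ge\ \frac{\beta}{10}.$$

Both kernels equal $L+1$ at $\theta=0$. The theorem says that, on average over scales, the pruned one falls away from this value more slowly.

**The Optimal Number of Weights.**

**Corollary 3.3.** *Let all hidden widths equal $d$, let $N\ge1$, and put $\epsilon(d,N)=d^{-1/2}+N^{-1/3}$.*

*(a) Let the mask $m$ and the scalar $\lambda$ be random and jointly independent of $W$. Suppose that $m$ always keeps at most $N$ weights in at least one of the layers $2,\dots,L$. Then there are unit vectors $x,x'$ with*
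$$\mathbb P\big(|\lambda\tilde\Theta(x,x')-\Theta_\infty(x,x')|\ge c\,\epsilon(d,N)\big)\ge c .$$

*(b) Some 0/1 mask keeps at most $N$ weights in each of the layers $2,\dots,L+1$ and satisfies $\|\Theta(x,x')-\Theta_\infty(x,x')\|_r\le C_r\,\epsilon(d,N)$ whenever $|x|,|x'|\le1$.*

*Proof.* (a) Take a connected mask with at most $N$ weights in layer $h$. Then $\sum_{i\in\mathcal N_h}1/q_i\le N$, and Hölder's inequality gives
$$1=\sum_{i\in\mathcal N_h}(\omega_iq_i)^{1/3}(\omega_i^2)^{1/3}q_i^{-1/3}\le(\beta\nu N)^{1/3}\le\mathcal E N^{1/3}.$$
Also $\nu\ge1/d$, so $\mathcal E\ge\epsilon(d,N)/2$. A disconnected mask has error $L+1$ at $\theta=0$, and the measure $\bar\mu$ constructed in Section 6 gives this point mass $1/2$. Apply Theorem 3.1(b), average over $(m,\lambda)$, and choose $\theta$ by Fubini's theorem.

(b) Let $k=\lfloor\min(d^{1/2},N^{1/3})\rfloor$. Keep $k$ disjoint fully connected subnetworks of width $k$, all joined to the output. Then $\beta=(L-1)/k$ and $\nu=L/k^2$, and Theorem 3.1(a) applies. ∎

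**Remark 3.4.** Setting $N=\alpha d^2$ gives the width requirement stated in the introduction. The unpruned network has $\mathcal E\asymp d^{-1/2}$. Some mask matches this order if and only if $d\gtrsim1/\alpha^2$.

**Remark 3.5.** Random pruning is optimal if it spares the output layer. Keep each hidden-to-hidden weight with probability $\alpha\ge C\log d/d$. With high probability, all in-degrees and out-degrees in these layers lie in $[\alpha d/2,2\alpha d]$. Then $p_{ij}\le C/(\alpha d)$, and $\omega_i\le C/d$ for hidden $i$. So $\mathcal E\le C(1/(\alpha d)+d^{-1/2})$, which meets the lower bound at $\alpha=d^{-1/2}$. If the output layer is pruned too, the same count gives $\mathcal E\asymp(\alpha d)^{-1/2}$.

## 4 THE NETWORK AT ONE INPUT

This section computes quantities that depend only on the gates at $x_0$. The proofs are in Appendix A. We abbreviate
$$z_i=z_i(0),\quad \dot z_i=\dot z_i(0),\quad z_i'=z_i(\theta),\quad \hat z_i=z_i+\theta\dot z_i,\quad T_i=|\nabla z_i|^2,\quad Q_i=\sum_jp_{ij}\phi(z_j)^2 .$$

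**Lemma 4.1.** *For $i\in\mathcal N_h$ we have $\mathbb ET_i=h$. Moreover, $\operatorname{Var}T_o\ge(L+1)^2\nu$.*

The cusp of the NTK comes from neurons that change sign between the two inputs. The next identity evaluates the contribution of one neuron when $z_i'$ is replaced by its linear prediction $\hat z_i$.

**Lemma 4.2.** *For $i\in\mathcal N_h$ with $2\le h\le L$, there is $\gamma_i\ge q_i/3$ such that, for all $\theta>0$,*
$$\hat B_i:=\mathbb E\big[T_i\,\mathbb I(z_i\hat z_i<0)\big]=\frac1\pi\Big(h\arctan\theta-\frac{\theta}{1+\theta^2}\,\gamma_i\Big).$$

The first term is the infinite-width value. The correction has the same sign for every neuron of every mask.

**Lemma 4.3.** *Let $i$ be a hidden neuron and let $\theta,M,a>0$.*

*(a) $\mathbb P(\operatorname{sgn}z_i\ne\operatorname{sgn}z_i')\le2\theta/\pi$, where $\operatorname{sgn}0=0$.*

*(b) $\mathbb P(z_i\hat z_i<0,\ |z_i|>M\theta)\le\frac\theta\pi\,\mathbb P(z_i^2+\dot z_i^2>M^2)$.*

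*(c) If $i\notin\mathcal N_1$ and $Y\in\{1,\ T_i,\ (1-Q_i)^8\}$, then $\mathbb E[T_iY\,\mathbb I(|z_i|\le a)]\le Ca\|Y\|_2$.*

## 5 THE UPPER BOUND

We express the NTK through a forward recursion by differentiating in a random direction. Let $\Xi$ be an independent copy of $W$, and put
$$v_i=\frac{z_i'-z_i}\theta,\qquad y_i=\langle\nabla z_i,\Xi\rangle,\qquad y_i'=\langle\nabla z_i',\Xi\rangle,\qquad Z_i=(z_i,v_i,y_i,y_i').$$
At $\theta=0$ we set $v_i=\dot z_i$. Then $\Theta(x_0,x_\theta)=\mathbb E[y_oy_o'\mid W]$.

For $Z=(z,v,y,y')\in\mathbb R^4$, write $z'=z+\theta v$ and define
$$\psi_\theta(Z)=\Big(\phi(z),\ \frac{\phi(z')-\phi(z)}\theta,\ \dot\phi(z)y,\ \dot\phi(z')y'\Big),\qquad \psi_0(Z)=\dot\phi(z)Z,\qquad \Psi_\theta=\psi_\theta\psi_\theta^\top .$$
With $J_\theta(a_1,a_2,a_3,a_4)=(0,0,a_1,a_1+\theta a_2)$, the chain rule reads
$$Z_i=\sum_j\sqrt{p_{ij}}\,(W_{ij}I+\Xi_{ij}J_\theta)\,\psi_\theta(Z_j). \tag{2}$$
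Given the entries of $W$ and $\Xi$ in lower layers, the vectors $Z_i$ of one layer are independent centered Gaussians. Their covariances are
$$S_i=\mathcal M_\theta\sum_jp_{ij}\Psi_\theta(Z_j),\qquad\text{where }\ \mathcal M_\theta A=A+J_\theta AJ_\theta^\top .$$
In the first layer, all $S_i$ equal one deterministic matrix $S_1^*$. Since $|\psi_\theta(Z)|\le\sqrt2|Z|$, induction gives $\|Z_i\|_r+\|S_i\|_r\le C_r$.

For $Z\sim N(0,S)$, define
$$D_\theta(S)=\mathbb E\Psi_\theta(Z)-S,\qquad F_\theta(S)=\frac1\theta\,\mathbb E\big[yy'\,\mathbb I(zz'<0)\big].$$
The dense limit corresponds to $S_{h+1}^*=\mathcal M_\theta(S_h^*+D_\theta(S_h^*))$. Under $N(0,S_h^*)$, the pairs $(z,z')$ and $(y,y')$ are independent, with $\mathbb Ezz'=\Sigma^{(h-1)}$ and $\mathbb Eyy'=K_h$.

**Lemma 5.1.** *There is $\rho>0$, depending only on $L$, such that the following holds for $2\le h\le L$ and $\theta\in(0,\pi]$. On the covariance matrices within distance $2\rho$ of $S_h^*$, the functions $D_\theta/\theta$ and $F_\theta$ agree with functions on all symmetric matrices whose derivatives of orders 0 to 3 are bounded by $C$.*

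Put $X_i=S_i-S_h^*$ for $i\in\mathcal N_h$. Define $\Delta_i=0$ on $\mathcal N_1$, and $\Delta_i=q_i+\sum_jp_{ij}\Delta_j$ elsewhere. Then $\Delta_i\le L$, and
$$\sum_{i\in\mathcal N_h}\omega_i\Delta_i\le\beta\qquad(h\le L). \tag{3}$$
A superscript $\theta$ or $0$ indicates the angle when two angles are compared.

**Lemma 5.2.** *Let $\theta\in[0,\pi]$ and $i\in\mathcal N_h$ with $h\le L$.*

*(a) $\|X_i\|_r\le C_r\sqrt{\Delta_i}$. In particular, $\mathbb P(|X_i|>\rho)\le C\Delta_i^4$.*

*(b) $|\mathbb EX_i|+|\mathbb ED_\theta(S_i)-D_\theta(S_h^*)|\le C\theta^{1/8}\Delta_i$.*

*(c) $\|X_i^\theta-X_i^0\|_2\le C\theta^{1/8}\sqrt{\Delta_i}$ and $|S_h^{*\theta}-S_h^{*0}|\le C\theta^{1/8}$.*

*(d) At the output, $|\mathbb EX_o|\le C\beta$ and $\|X_o\|_r\le C_r\mathcal E$.*

Appendix B proves both lemmas and deduces Theorem 3.1(a) from part (d).

## 6 THE LOWER BOUND

### 6.1 Splitting the Bias over Neurons

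Define
$$A_i=\mathbb E\big[|z_iz_i'|\,\mathbb I(z_iz_i'<0)\big],\qquad B_i=\mathbb E\big[y_iy_i'\,\mathbb I(z_iz_i'<0)\big].$$
The symmetry $Z_j\mapsto-Z_j$, together with (1) and (2), gives
$$\mathbb Ez_iz_i'=\sum_jp_{ij}(\mathbb Ez_jz_j'+A_j),\qquad \mathbb Ey_iy_i'=\mathbb Ez_iz_i'+\sum_jp_{ij}(\mathbb Ey_jy_j'-B_j).$$
The dense limit obeys the same recursions, with $A_h^*$ and $B_h^*$ computed under $N(0,S_h^*)$. The first-layer terms agree, so
$$\mathbb E\Theta-\Theta_\infty=\sum_{h=2}^L\sum_{i\in\mathcal N_h}\omega_i\Big[(L+1-h)(A_i-A_h^*)-(B_i-B_h^*)\Big]. \tag{4}$$

Under any $N(0,S)$ we have $D_\theta(S)_{11}=0$, and therefore $\theta D_\theta(S)_{12}=\mathbb E[\phi(z)\phi(z')-zz']$. Hence $A_i=\theta\,\mathbb ED_\theta(S_i)_{12}$, and likewise for $A_h^*$. Lemma 5.2(b) gives
$$|A_i-A_h^*|\le C\theta^{9/8}\Delta_i. \tag{5}$$

### 6.2 Comparing True and Predicted Sign Changes

Put $\hat B_h^*=\frac h\pi\arctan\theta$, and define
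$$\mathcal R_i(\theta)=\frac{(B_i-B_h^*)-(\hat B_i-\hat B_h^*)}\theta .$$
To use Lemma 4.2, we must bound $\mathcal R_i$ above by a small multiple of $\Delta_i$. The first estimate does so when $\Delta_i$ is small.

**Proposition 6.1.** *If $0<\theta\le c$, then $|\mathcal R_i(\theta)|\le C(\theta^{1/8}\Delta_i+\Delta_i^2)$.*

The remaining neurons are harder. Suppose that a neuron has one dominant parent and a second parent of relative size $\tau$. It then often changes sign within distance about $\tau$ of a point where the dominant parent does. At $\theta\approx\tau$ the linear prediction fails, and the mask is free to choose $\tau$. We show that a neuron can spoil only a small fraction of the scales.

**Proposition 6.2.** *Let $\theta_0\le c$, $\Lambda\ge1$ and $\theta_1=e^{-\Lambda}\theta_0$. Let $d\mu=d\theta/(\Lambda\theta)$ on $[\theta_1,\theta_0]$. Then*
$$\int\mathcal R_i\,d\mu\le C\delta,\qquad\text{where }\ \delta=\theta_0^{1/8}+\Lambda^{-1/21}.$$

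Both propositions are proved in Appendix C.

*Proof of Theorem 3.2.* The two propositions together give
$$\int\mathcal R_i\,d\mu\le C\min(\delta\Delta_i+\Delta_i^2,\ \delta)\le C(\delta+\sqrt\delta)\,\Delta_i .$$
By Lemma 4.2,
$$-\frac{B_i-B_h^*}\theta\ge\frac{q_i}{3\pi(1+\theta^2)}-\mathcal R_i(\theta).$$
Inserting this and (5) into (4), and using (3), we obtain
$$\int\frac{\mathbb E\Theta-\Theta_\infty}\theta\,d\mu\ge\Big(\frac1{3\pi(1+\theta_0^2)}-C(\delta+\sqrt\delta)\Big)\beta .$$
Since $3\pi<10$, it suffices to take $\theta_0$ small and $\Lambda$ large. ∎

*Proof of Theorem 3.1(b).* Let $\bar\mu$ be the equal mixture of $\mu$ and the point mass at $0$. Take norms over both $\theta\sim\bar\mu$ and $W$. Theorem 3.2 and Lemma 4.1 give $\|\Theta-\Theta_\infty\|_2\ge c\,\mathcal E$. Part (a) gives $\|\Theta-\Theta_\infty\|_4\le C\mathcal E$, and so $\|\Theta\|_4\le C$.

Put $Y=\lambda\Theta-\Theta_\infty$. At $\theta=0$ its mean is $(\lambda-1)(L+1)$, so $|\lambda-1|\le C\|Y\|_2$. Since $Y=(\Theta-\Theta_\infty)+(\lambda-1)\Theta$, we get
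$$\mathcal E\le C\|Y\|_2,\qquad \|Y\|_4\le C(\mathcal E+|\lambda-1|)\le C\|Y\|_2 .$$
The Paley–Zygmund inequality now gives $\mathbb P(Y^2\ge\frac12\mathbb EY^2)\ge\frac14\|Y\|_2^4/\|Y\|_4^4\ge c$. ∎

## 7 DISCUSSION AND FUTURE WORK

At fixed depth, pruning lowers the cost of an $\epsilon$-accurate NTK from $\epsilon^{-4}$ to $\epsilon^{-3}$ weights per layer. No connectivity pattern or rescaling chosen independently of the weights does better.

We have not tracked the dependence of the constants on $L$, and finding it remains open. Like those of Yang and Wang (2023), our theorems concern the kernel at initialization and keep the input layer dense. They do not cover masks that inspect the weights, such as magnitude pruning, or separately tuned learning rates. Finally, a kernel that differs from $\Theta_\infty$ need not generalize worse.

## References

Arora, S., Du, S., Hu, W., Li, Z., Salakhutdinov, R., and Wang, R. (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.

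Bourdaud, G., Lanza de Cristoforis, M., and Sickel, W. (2006). Superposition operators and functions of bounded $p$-variation. *Revista Matemática Iberoamericana*.

Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.

Dao, T., Chen, B., et al. (2022). Pixelated butterfly: Simple and efficient sparse training for neural network models. *ICLR*. arXiv:2112.00029.

Frankle, J. and Carbin, M. (2019). The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*.

Golubeva, A., Neyshabur, B., and Gur-Ari, G. (2021). Are wider nets better given the same number of parameters? *ICLR*. arXiv:2010.14495.

Guillen, M., Misof, P., and Gerken, J. (2026). Finite-width neural tangent kernels from Feynman diagrams. *ICML*. arXiv:2508.11522.

Hanin, B. (2022). Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058.

Hanin, B. and Nica, M. (2020a). Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*.

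Hanin, B. and Nica, M. (2020b). Finite depth and width corrections to the neural tangent kernel. *ICLR*.

Hanin, B. and Rolnick, D. (2019). Complexity of linear regions in deep networks. *ICML*.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

Jain, N. and Monrad, D. (1983). Gaussian measures in $B_p$. *Annals of Probability*.

Littwin, E., Myara, B., Sabah, S., Susskind, J., Zhai, S., and Golan, O. (2020). Collegial ensembles. *NeurIPS*. arXiv:2006.07678.

Liu, S., Chen, T., et al. (2022). The unreasonable effectiveness of random pruning. *ICLR*.

Pham, H., Ta, T.-A., Jacobs, T., Burkholz, R., and Tran-Thanh, L. (2025). The graphon limit hypothesis. *NeurIPS*. arXiv:2510.17515.

Pham, H., Ta, T.-A., and Tran-Thanh, L. (2026). Pruning at initialisation through the lens of graphon limit. arXiv:2602.06675.

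Roberts, D., Yaida, S., and Hanin, B. (2022). *The Principles of Deep Learning Theory*. Cambridge University Press.

Yang, H. and Wang, Z. (2023). On the neural tangent kernel analysis of randomly pruned neural networks. *AISTATS*. arXiv:2203.14328.

# Supplementary Materials

We use three standard inequalities.

- **(P1) Marcinkiewicz–Zygmund.** If the $Y_j$ are independent and centered given a $\sigma$-field, and the $a_j$ are constants, then $\|\sum_ja_jY_j\|_r\le C_r(\sum_ja_j^2)^{1/2}\max_j\|Y_j\|_r$.
- **(P2) Gaussian quadratic forms.** If $w$ is standard Gaussian and $H$ is a fixed matrix, then $\|w^\top Hw-\operatorname{Tr}H\|_r\le C_r|H|$.
- **(P3) Kolmogorov's criterion.** Suppose that a continuous process $G$ on $[0,1]$ satisfies $\|G(t)-G(t')\|_r\le C_r|t-t'|^a$ for all $r$. For $0<a'<a$, each moment of its $a'$-Hölder seminorm is bounded in terms of its order, $a$, $a'$ and these constants.

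## A ANALYSIS AT ONE INPUT (Proofs for Section 4)

For a 0/1 vector $\chi$ indexed by the hidden neurons, let $z_i^\chi$ be the network in which each $\phi(z_j)$ is replaced by $\sqrt2\chi_jz_j$. For $i\in\mathcal N_h$, it is a homogeneous multilinear polynomial of degree $h$ in $W$. The *gated network* takes $\chi$ to consist of independent fair bits, independent of $W$. The next lemma adapts an argument of Hanin and Nica (2020a).

**Lemma A.1.** *The vector $(z_i^2,\ z_i\dot z_i,\ \dot z_i^2,\ T_i,\ Q_i)$ has the same law in the ReLU network and in the gated network. In the first layer we omit $Q_i$.*

*Proof.* Let $G(\chi,W)$ be a bounded function of this vector, computed from $z^\chi$. Its expectation in the ReLU network is
$$\sum_\chi\mathbb E\Big[G(\chi,W)\prod_{j\text{ hidden}}\mathbb I\big(\mathbb I(z_j^\chi>0)=\chi_j\big)\Big].$$
Negating all weights into and out of $j$ preserves the law of $W$ and the value of $G$. It negates $z_j^\chi$ and fixes every other $z_l^\chi$.

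Average over all combinations of these flips. The factor for $j$ becomes $1/2$, unless $j$ lies in the set $U$ of neurons whose polynomial is identically zero. For $j\in U$ it remains $\mathbb I(\chi_j=0)$. So a pattern that vanishes on its set $U$ receives the probability that fair bits agree with it outside $U$. Bits in $U$ affect none of the polynomials, and the claim follows. ∎

*Proof of Lemma 4.1.* Work in the gated network. Distinct paths give orthonormal monomials, so
$$\mathbb E[T_i\mid\chi]=h\,\mathbb E[z_i^2\mid\chi]=h\,\mathbb E_{\rm path}\prod_j2\chi_j. \tag{6}$$
Here the product runs over the neurons below $i$ visited by the chain started at $i$. Thus $\mathbb ET_i=h$. The variables $2\chi_j-1$ are centered and orthonormal, and (6) gives $\mathbb E[T_o(2\chi_j-1)]=(L+1)\omega_j$. Bessel's inequality yields the variance bound. ∎

*Proof of Lemma 4.2.* Work in the gated network, and let $\xi,\xi'$ be the first two columns of $W^{(1)}$. Then $z_i=u_i^\top\xi$ and $\dot z_i=u_i^\top\xi'$. The vector $u_i$ is measurable for the $\sigma$-field $\mathcal G$ generated by $\chi$ and the weights $W_e$ outside the first layer. With $R=|u_i|$,
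$$T_i=R^2+\sum_e\big((\partial_eu_i)^\top\xi\big)^2 .$$
If $u_i$ is the zero polynomial, then $T_i$ and $\nabla R$ vanish. Otherwise $R>0$ almost surely, and $(\zeta,\zeta')=(z_i,\dot z_i)/R$ is standard Gaussian given $\mathcal G$. Splitting $\xi$ along $u_i$ and using $\partial_eR=(\partial_eu_i)^\top u_i/R$, we get
$$\mathbb E[T_i\mid\mathcal G,\zeta,\zeta']=\mathbb E[T_i\mid\mathcal G]+(\zeta^2-1)|\nabla R|^2 .$$
The event $\zeta(\zeta+\theta\zeta')<0$ is a double wedge of opening $\arctan\theta$ adjacent to the line $\zeta=0$. In polar coordinates,
$$\mathbb P(\text{wedge})=\frac{\arctan\theta}\pi,\qquad \mathbb E[(\zeta^2-1);\text{wedge}]=\frac1\pi\int_0^{\arctan\theta}(2\sin^2t-1)\,dt=-\frac{\theta}{\pi(1+\theta^2)} .$$
This proves the identity with $\gamma_i=\mathbb E|\nabla R|^2$.

Next, $u_i=\sum_j\sqrt{2p_{ij}}\,W_{ij}\chi_ju_j$, and $\mathbb E|u_j|^2=1$ by (6). Hence
$$\mathbb E[W_{ij}R\,\partial_{ij}R]=\mathbb E[W_{ij}\,u_i^\top\partial_{ij}u_i]=p_{ij},\qquad \mathbb E[W_{ij}^2R^2]=1+2p_{ij}\le3 .$$
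Cauchy–Schwarz gives $\mathbb E(\partial_{ij}R)^2\ge p_{ij}^2/3$. Summing over $j$ gives $\gamma_i\ge q_i/3$. ∎

*Proof of Lemma 4.3.* We drop the index $i$ and start with (b).

(b) In the gated network, $(z,\dot z)$ is rotation invariant. The event in question lies in the wedge and implies $|\dot z|>M$. This proves (b). It also shows that $\mathbb P(z(z+\tau\dot z)<0)\le\frac1\pi\arctan\tau$ for every $\tau>0$.

(a) We count zeros, as Hanin and Rolnick (2019) do for networks with biases. Suppose that $z(0)\ne0$ and that $z$ has a first zero $t^*\in(0,\theta]$. Just to its left, $z(t)$ is a nonzero multiple of $\sin(t^*-t)$. So for all small $\tau$,
$$\int_0^\theta\mathbb I\big(z(t)(z(t)+\tau\dot z(t))<0\big)\,dt\ge\arctan\tau .$$
By stationarity, the left side has mean at most $\frac\theta\pi\arctan\tau$. Fatou's lemma shows that this case has probability at most $\theta/\pi$. If the two signs differ, either this case or its mirror image occurs.

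(c) Work in the gated network and condition on $\chi$. The polynomial $z$ is harmonic and homogeneous of degree $h$. Gaussian integration by parts therefore gives $\mathbb E\langle\nabla z,\nabla G\rangle=h\,\mathbb E[zG]$. Take $G=g(z)Y$, where $g$ is the identity clipped to $[-a,a]$. Then
$$\mathbb E[TY\,\mathbb I(|z|\le a)]=\mathbb E\big[g(z)(hzY-\langle\nabla z,\nabla Y\rangle)\big]\le a\big(h\|z\|_2\|Y\|_2+\|\nabla z\|_2\|\nabla Y\|_2\big).$$
By (6), $\|z\|_2$ and $\|\nabla z\|_2$ are at most $C$ for every $\chi$. Since $Y$ is a polynomial of degree at most $16L$, its Hermite expansion gives $\|\nabla Y\|_2^2\le16L\|Y\|_2^2$. Now average over $\chi$. ∎

## B THE FORWARD RECURSION (Proofs for Section 5)

By symmetry, $D_\theta(S)=\mathbb E\Gamma(Z)$, where
$$\Gamma(Z)=\tfrac12\big(\Psi_\theta(Z)+\Psi_\theta(-Z)\big)-ZZ^\top .$$
We have $|\Gamma(Z)|\le3|Z|^2$, and $\Gamma(Z)=0$ if $zz'>0$ or $Z=0$. In particular, $|D_\theta(S)|\le C|S|$.

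For hidden $j$, let $\mathcal I_j$ be the event that $z_j$ and $z_j'$ have different signs. By (1), $\Gamma(Z_j)=0$ almost surely outside $\mathcal I_j$. Conditional Jensen, Hölder and Lemma 4.3(a) give
$$\|D_\theta(S_j)\|_4\le3\|Z_j\|_{16}^2\,\mathbb P(\mathcal I_j)^{1/8}\le C\theta^{1/8}. \tag{7}$$

*Proof of Lemma 5.1.* If $\Sigma^{(h-1)}=\cos\vartheta$ with $\vartheta\in[0,\pi]$, then $\Sigma^{(h)}=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi$ (Cho and Saul, 2009). So for $h\ge2$ and $\theta\in(0,\pi]$, the number $\Sigma=\Sigma^{(h-1)}$ lies in $[0,1)$ and equals $1-\theta^2/2+O(\theta^3)$. The $(z,v)$ block of $S_h^*$ is
$$\begin{pmatrix}1&(\Sigma-1)/\theta\\(\Sigma-1)/\theta&2(1-\Sigma)/\theta^2\end{pmatrix}.$$
It is continuous in $\theta$, is positive definite, and tends to $I$ as $\theta\to0$. We can therefore choose $\rho$ so that this block of $S$ has eigenvalues in $[c,C]$ whenever $|S-S_h^*|\le3\rho$.

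Parametrize $\{zz'<0\}$ by $z=-\theta\tau v$ with $0<\tau<1$. Then $z'=\theta(1-\tau)v$, and the Jacobian is $\theta|v|$. For each sign of $v$, the entries of $\Gamma$ are polynomials in $\theta,\tau,v,y,y'$. If $\varphi_S$ is the density of $(z,v)$, then
$$\frac{D_\theta(S)}\theta=\int_0^1\!\!\int_{\mathbb R}|v|\,\varphi_S(-\theta\tau v,v)\,\mathbb E[\Gamma\mid z=-\theta\tau v,\ v]\,dv\,d\tau .$$
By Gaussian regression, the conditional expectation is, for each sign of $v$, a polynomial in $\theta,\tau,v$, the entries of $S$, and those of the inverse of its $(z,v)$ block. The formula thus defines a smooth function on the whole ball of radius $3\rho$, with derivatives bounded uniformly in $\theta$. The same holds for $F_\theta$, with $yy'$ in place of $\Gamma$. Multiplying by a smooth cutoff finishes the proof. ∎

*Proof of Lemma 5.2.* For $j\in\mathcal N_h$, put
$$E_j=D_\theta(S_j)-D_\theta(S_h^*),\qquad \eta_j=\Psi_\theta(Z_j)-S_j-D_\theta(S_j).$$
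Given the lower layers, the $\eta_j$ of one layer are independent and centered. Also $\|\eta_j\|_r\le C_r$. For $i\in\mathcal N_{h+1}$,
$$X_i=\mathcal M_\theta\sum_jp_{ij}(X_j+E_j+\eta_j). \tag{8}$$
In the first layer $X_j=E_j=0$. At $\theta=0$, every $E_j$ vanishes.

(a) We have $|E_j|\le C|X_j|$. This follows from Lemma 5.1 if $|X_j|\le\rho$, and from $|D_\theta(S)|\le C|S|$ otherwise. Induction, (P1) and Jensen's inequality give
$$\|X_i\|_r\le C_r\Big(\sum_jp_{ij}\sqrt{\Delta_j}+\sqrt{q_i}\Big)\le C_r\sqrt{\Delta_i}.$$
The probability bound is Markov's inequality with $r=8$.

(b) Let $\mathcal L_h$ be the derivative at $S_h^*$ of the smooth extension of $D_\theta$. We set $\mathcal L_h=0$ if $h=1$ or $\theta=0$. Its norm is at most $C\theta$. Write $E_j=\mathcal L_hX_j+\tilde E_j$. By Lemma 5.1,
$$|\tilde E_j|\le C\theta|X_j|^2+|D_\theta(S_j)|\,\mathbb I(|X_j|>\rho)\le C|X_j|^2 .$$
With (a) and (7), this gives
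$$\|\tilde E_j\|_2\le C\theta^{1/8}\Delta_j,\qquad \|\tilde E_j\|_r\le C_r\Delta_j. \tag{9}$$
Hence $|\mathbb EE_j|\le C|\mathbb EX_j|+C\theta^{1/8}\Delta_j$. Taking expectations in (8) proves (b) by induction.

(c) Outside $\mathcal I_j$ we have $\psi_\theta(Z_j^\theta)=\dot\phi(z_j)Z_j^\theta$. Lemma 4.3(a) then gives
$$\|\psi_\theta(Z_j^\theta)-\psi_0(Z_j^0)\|_4\le\sqrt2\,\|Z_j^\theta-Z_j^0\|_4+C\theta^{1/8}.$$
By (2), $Z_i^\theta-Z_i^0$ is conditionally centered Gaussian, with conditional second moment at most
$$C\sum_jp_{ij}\big(|\psi_\theta(Z_j^\theta)-\psi_0(Z_j^0)|^2+\theta^2|Z_j^0|^2\big).$$
In the first layer, $\|Z_j^\theta-Z_j^0\|_4\le C\theta$. Induction bounds both $L^4$ differences by $C\theta^{1/8}$, and so $\|\eta_j^\theta-\eta_j^0\|_2\le C\theta^{1/8}$.

By (a) and (9), $\|E_j\|_2\le C\theta^{1/8}\sqrt{\Delta_j}$. Subtract (8) at angle $0$ from (8) at angle $\theta$. Using $|\mathcal M_\theta-\mathcal M_0|\le C\theta$ and (P1), we get
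$$\|X_i^\theta-X_i^0\|_2\le C\sum_jp_{ij}\|X_j^\theta-X_j^0\|_2+C\theta^{1/8}\sqrt{\Delta_i}.$$
The first claim follows by induction. The second follows from the recursion for $S_h^*$, because $|D_\theta(S_h^*)|\le C\theta^{1/8}$. This last bound is (7) for $h=1$ and Lemma 5.1 for $h\ge2$.

(d) Put $\bar X_h=\sum_{i\in\mathcal N_h}\omega_iX_i$, so that $\bar X_1=0$ and $\bar X_{L+1}=X_o$. Since $\sum_i\omega_ip_{ij}=\omega_j$, equation (8) gives
$$\bar X_{h+1}=\mathcal M_\theta\Big(\bar X_h+\mathcal L_h\bar X_h+\sum_{j\in\mathcal N_h}\omega_j\tilde E_j+\sum_{j\in\mathcal N_h}\omega_j\eta_j\Big).$$
By (9) and (3), the first sum has $L^r$ norm at most $C_r\beta$. The second is centered, and its $L^r$ norm is at most $C_r\sqrt\nu$ by (P1). Iterating proves (d). ∎

*Proof of Theorem 3.1(a).* Let $w$ be the vector of output weights. We have $\mathbb E_w\Theta-\Theta_\infty=\mathbb E[(X_o)_{34}\mid W]$. By Lemma 5.2(d), it remains to prove $\|\Theta-\mathbb E_w\Theta\|_r\le C_r\sqrt\nu$.

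Let $G$ have rows $\sqrt{\omega_j}\,\dot\phi(z_j)\nabla z_j$ for $j\in\mathcal N_L$, and define $G'$ in the same way at $x_\theta$. The only part of $\Theta$ that depends on $w$ is $w^\top GG'^\top w$. Moreover, $|GG'^\top|^2\le|G^\top G|\,|G'^\top G'|$, and the two factors have the same law. By (P2), it suffices to prove $\|G^\top G\|_r\le C_r\sqrt\nu$.

Let $\tilde\Xi$ be another independent copy of $W$, and put
$$\tilde y_j=\langle\nabla z_j,\tilde\Xi\rangle,\qquad U_h=\sum_{j\in\mathcal N_h}\omega_j\dot\phi(z_j)^2y_j\tilde y_j,\qquad U_0=0 .$$
Then $U_L=\Xi^\top G^\top G\,\tilde\Xi$, so $|G^\top G|^2=\mathbb E[U_L^2\mid W]$.

Condition on the layers below $h$. By symmetry and (1), $\dot\phi(z_j)^2y_j\tilde y_j$ has the same conditional mean as $y_j\tilde y_j$. This mean is $\sum_lp_{jl}\dot\phi(z_l)^2y_l\tilde y_l$ for $h\ge2$, and $0$ for $h=1$. So the conditional mean of $U_h$ is $U_{h-1}$, and (P1) gives $\|U_h-U_{h-1}\|_r\le C_r\sqrt\nu$. Hence $\|G^\top G\|_r\le\|U_L\|_r\le C_r\sqrt\nu$. ∎

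## C TRUE AND PREDICTED SIGN CHANGES (Proofs for Section 6)

### C.1 The Variation of the Slope

For a $2\pi$-periodic function $g$, let $[g]_\kappa^\kappa$ be the supremum of $\sum_l|g(t_l)-g(t_{l-1})|^\kappa$ over all $t_0\le\dots\le t_n\le t_0+2\pi$.

If $z=z_i(\cdot)$ has a zero, call each component of $\{z\ne0\}$ an *excursion*. The integral of $\dot z$ over an excursion $I$ vanishes, so $\sup_I|\dot z|$ is at most the oscillation of $\dot z$ on $I$. Summing over one period gives
$$\sum_I\sup_I|\dot z|^\kappa\le[\dot z]_\kappa^\kappa. \tag{10}$$

The next proof combines two known ideas. One is the stability of such variation norms under composition (Bourdaud et al., 2006). The other is the finite variation of Gaussian processes (Jain and Monrad, 1983).

**Lemma C.1.** *For every hidden neuron $i$, the variable $V_i=[\dot z_i]_3$ satisfies $\|V_i\|_r\le C_r$.*

*Proof.* Fix $2=\kappa_1<\dots<\kappa_L=3$. We show by induction that $[\dot z_i]_{\kappa_h}$ has bounded moments for $i\in\mathcal N_h$. This suffices because $[g]_\kappa$ decreases in $\kappa$. In the first layer, $\dot z_i$ is a sinusoid with standard Gaussian coefficients, and the claim is clear.

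Let $\kappa=\kappa_h$ and $j\in\mathcal N_h$. The right derivative $g_j$ of $\phi(z_j(t))$ equals $\sqrt2\,\dot z_j\,\mathbb I(z_j>0)$ except at finitely many points per period. By right continuity, we may use partitions that avoid those points. The increments of $g_j/\sqrt2$ are of three kinds:

- If $z_j>0$ at both ends, the increment is that of $\dot z_j$.
- If $z_j\le0$ at both ends, it is zero.
- Otherwise its size is $|\dot z_j(t)|$, where $t$ is the first or last partition point in an excursion.

A window of length $2\pi$ meets at most two translates of each excursion. So (10) gives $[g_j/\sqrt2]_\kappa^\kappa\le5[\dot z_j]_\kappa^\kappa$.

Now let $i\in\mathcal N_{h+1}$. Then $\dot z_i=w^\top b$, where $b=(\sqrt{p_{ij}}\,g_j)_j$ and $w$ is an independent standard Gaussian vector. Since $\kappa\ge2$, Jensen's inequality gives $[b]_\kappa^\kappa\le\sum_jp_{ij}[g_j]_\kappa^\kappa$. Thus $[b]_\kappa$ has bounded moments.

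Condition on $b$. Let $\tau(t)$ be the supremum of $\sum_l|b(t_l)-b(t_{l-1})|^\kappa$ over partitions of $[0,t]$. Put $\Omega=\tau(4\pi)^{1/\kappa}$, so that $\Omega\le C[b]_\kappa$. We may assume $\Omega>0$. By superadditivity, $|b(t)-b(t')|^\kappa\le|\tau(t)-\tau(t')|$. Hence, on $[0,4\pi]$,
$$b=\Omega\,\tilde b(\tau/\Omega^\kappa),$$
where $\tilde b$ is $1/\kappa$-Hölder with constant 1 on a subset of $[0,1]$. Extend $\tilde b$ by continuity and then linearly across gaps. The Hölder constant stays at most 3.

By (P3), the $1/\kappa_{h+1}$-Hölder seminorm $H$ of $w^\top\tilde b$ has conditional moments bounded by $C_r$, whatever the dimension of $w$. Finally, $[\dot z_i]_{\kappa_{h+1}}\le\Omega H$, which completes the induction. ∎

For the rest of this appendix, fix $i\in\mathcal N_h$ with $2\le h\le L$ and drop the indices $i$ and $h$. Note that $\|T\|_2\le\|y\|_4^2\le C$.

**Lemma C.2.** *Let $\mathcal C$ be either $\{zz'<0\}$ or $\{z\hat z<0\}$. For every $M>0$,*
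$$\mathbb E\big[T;\ \mathcal C,\ |z|>M\theta\big]\le C\theta/M .$$

*Proof.* We first show that $\mathbb P(\mathcal C,\ |z|>M\theta)\le C\theta M^{-3}$. For the second event, this follows from Lemma 4.3(b) and Markov's inequality.

For the first, suppose that $z(t)z(t+\theta)<0$ and $|z(t)|>M\theta$. Then $t$ lies within $\theta$ of the right end of an excursion on which $\sup|\dot z|>M$. By (10), such $t$ have measure at most $\theta(V/M)^3$ per period. Stationarity and Lemma C.1 give the bound.

Lemma 4.3(c) gives $\mathbb E[T^2;\ |z|\le2M\theta]\le CM\theta$. By Cauchy–Schwarz, the shell $M\theta<|z|\le2M\theta$ contributes at most $C\theta/M$. Now sum over dyadic shells. ∎

### C.2 Proof of Proposition 6.1

Conditioning on the lower layers and using $\mathbb E[y^2\mid W]=T$, we have
$$\mathcal R=\mathbb E\big[F_\theta(S^\theta)-F_\theta(S^{*\theta})\big]-\mathbb E\big[F_\theta(S^0)-F_\theta(S^{*0})\big]. \tag{11}$$
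Let $\tilde F$ be the smooth extension of $F_\theta$ from Lemma 5.1. For $\theta\le c$, Lemma 5.2(c) gives $|S^{*\theta}-S^{*0}|\le\rho$. So $\tilde F=F_\theta$ on covariance matrices within distance $\rho$ of either one.

**The smooth part.** The function
$$(S,X)\mapsto\tilde F(S+X)-\tilde F(S)-d\tilde F(S)X$$
has derivative at most $C|X|^2$ in $S$, and at most $C|X|$ in $X$. With $\tilde F$ in place of $F_\theta$, the absolute value of (11) is therefore at most
$$C\big(|\mathbb EX^\theta|+|\mathbb EX^0|\big)+C\,\mathbb E\Big[|S^{*\theta}-S^{*0}|\,|X^\theta|^2+(|X^\theta|+|X^0|)\,|X^\theta-X^0|\Big].$$
By Lemma 5.2, this is at most $C\theta^{1/8}\Delta$.

**The replacement error.** The function $\tilde F$ is bounded, and $\mathbb P(|X|>\rho)\le C\Delta^4$ at both angles. It remains to prove
$$\mathbb E\big[|yy'|;\ zz'<0,\ |X^\theta|>\rho\big]+\mathbb E\big[y^2;\ z\hat z<0,\ |X^0|>\rho\big]\le C\theta\Delta^2. \tag{12}$$

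First, any $Z\sim N(0,S)$ with $\operatorname{Var}z\ge1/2$ satisfies
$$\mathbb E\big[|Z|^2;\ |z|\le\theta|v|\big]\le C\theta(1+|S|)^3. \tag{13}$$
To see this, write $Z=za+Z^\perp$, where $Z^\perp$ is independent of $z$ and $|a|^2\le C|S|$. If $\theta|a|\ge1/2$, then (13) follows from $\mathbb E|Z|^2\le C|S|$. Otherwise the event implies $|z|\le2\theta|Z^\perp|$, and hence $|Z|\le2|Z^\perp|$. Since $z$ has density at most 1, the left side is at most $C\theta\,\mathbb E|Z^\perp|^3$, which proves (13).

Let $Q$ and $Q'$ be the conditional variances of $z$ and $z'$. The event $zz'<0$ implies $\max(|z|,|z'|)\le\theta|v|$. On $\{Q\ge1/2\}$, apply (13) conditionally to $Z$. On $\{Q'\ge1/2\}$, apply it to $(z',-v,y',y)$. By Cauchy–Schwarz, these events contribute at most
$$C\theta\,\|(1+|S|)^3\|_2\ \mathbb P(|X^\theta|>\rho)^{1/2}\le C\theta\Delta^2$$
to the first term of (12). The same argument with $Z^0$ handles the second term on $\{Q\ge1/2\}$.

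When $Q,Q'<1/2$, use $|yy'|\le(y^2+y'^2)/2$ and the reflection that exchanges $x_0$ and $x_\theta$. What is left of each term in (12) is then at most $\mathbb E[T;\ \mathcal C,\ Q<1/2]$, with $\mathcal C$ as in Lemma C.2. Since $Q-1$ is an entry of $X$, we have $\|(1-Q)^8\|_2\le C\Delta^4$. Lemmas 4.3(c) and C.2 give
$$\mathbb E[T;\ \mathcal C,\ Q<1/2]\le2^8\,\mathbb E\big[T(1-Q)^8;\ |z|\le M\theta\big]+\frac{C\theta}M\le C\theta\Big(M\Delta^4+\frac1M\Big).$$
Taking $M=\Delta^{-2}$ proves (12). ∎

### C.3 Proof of Proposition 6.2

Lemmas 5.1 and 5.2(c) give $|B^*-\hat B^*|\le C\theta^{9/8}$. It therefore suffices to prove
$$\int\frac{B-\hat B}\theta\,d\mu\le C\Lambda^{-1/21}.$$

By $yy'\le(y^2+y'^2)/2$ and reflection, $B\le\mathbb E[T;\ zz'<0]$. Hence
$$B-\hat B\le\mathbb E[T;\ zz'<0,\ z\hat z\ge0].$$
Fix $M\ge1$. The regions $|z|\le\theta/M$ and $|z|>M\theta$ each contribute at most $C\theta/M$, by Lemmas 4.3(c) and C.2. On the region between them, use Cauchy–Schwarz and $\mathbb E[T^2;\ |z|\le M\theta]\le CM\theta$. This gives
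$$\frac{B-\hat B}\theta\le\frac CM+C\sqrt{\frac{MP(\theta)}\theta},\qquad P(\theta):=\mathbb P\big(zz'<0,\ z\hat z\ge0,\ |z|>\theta/M\big). \tag{14}$$

We bound the average of $P(\theta)/\theta$ by a deterministic argument along the circle. Call $(t,\theta)$, with $\theta\in[\theta_1,\theta_0]$, a *missed crossing* if
$$z(t)z(t+\theta)<0,\qquad z(t)\big(z(t)+\theta\dot z(t)\big)\ge0,\qquad |z(t)|>\theta/M .$$
Such a point $t$ lies in an excursion $I$, at some distance $\ell<\theta$ from its right end. The mean of $\dot z$ over $[t,t+\ell]$ is $-z(t)/\ell$, so $\sup_I|\dot z|>1/M$. By (10), at most $(MV)^3$ excursions per period contain missed crossings.

Fix one of them, and assume without loss of generality that $z>0$ on it. Let
$$e(\ell)=\dot z(t)+z(t)/\ell$$
be the difference between $\dot z(t)$ and its mean over $[t,t+\ell]$. At a missed crossing,
$$e(\ell)\ge z(t)\Big(\frac1\ell-\frac1\theta\Big)\ge\frac1M\Big(\frac\theta\ell-1\Big).$$
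For fixed $t$, the admissible $\theta$ thus lie in $[\ell,\ \ell(1+M|e(\ell)|)]$. Their $d\theta/\theta^2$-measure is at most $\min(M|e(\ell)|/\ell,\ 1/\theta_1)$. Use the second bound when $\ell<\theta_1$ and the first otherwise. The missed crossings in $I$ then have $dt\,d\theta/\theta^2$-measure at most
$$1+M\int_{\theta_1}^{\theta_0}|e(\ell)|\,\frac{d\ell}\ell, \tag{15}$$
where $e(\ell)=0$ once $\ell$ exceeds the length of $I$.

Let $a_n$ be the oscillation of $\dot z$ over the points of $I$ whose distance from the right end lies in $[2^{-n-1},2^{-n}]$, with $a_n=0$ if there are none. Then $\sum_na_n^3\le V^3$.

Let $\ell\in[2^{-n-1},2^{-n}]$. If $t'\in[t,t+\ell)$ lies in the dyadic range with index $n+k$, then $|\dot z(t)-\dot z(t')|\le a_n+\dots+a_{n+k}$. The term $a_{n+k}$ is needed for at most a fraction $2^{1-k}$ of the points $t'$. Averaging over $t'$ gives
$$|e(\ell)|\le\sum_{k\ge0}2^{1-k}a_{n+k}.$$
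At most $C\Lambda$ dyadic ranges meet $[\theta_1,\theta_0]$. By Hölder's inequality, the integral in (15) is at most $CV\Lambda^{2/3}$.

Sum over the excursions and take expectations. Stationarity and Lemma C.1 give
$$\int\frac{P(\theta)}\theta\,d\mu\le\frac1{2\pi\Lambda}\,\mathbb E\Big[(MV)^3\big(1+CMV\Lambda^{2/3}\big)\Big]\le CM^4\Lambda^{-1/3}.$$
By (14) and Jensen's inequality,
$$\int\frac{B-\hat B}\theta\,d\mu\le\frac CM+CM^{5/2}\Lambda^{-1/6}.$$
The choice $M=\Lambda^{1/21}$ completes the proof. ∎
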